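\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathcal E}
\newcommand{\II}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\reach}[1]{\xrightarrow{\,#1\,}}

\title{\large\bfseries APPROXIMATE CONTROLLABILITY OF THE CAHN-HILLIARD SYSTEM\\ BY $d+1$ POINT SOURCES, OUTSIDE A BALL CONTAINING THEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Cahn-Hilliard system with a quartic double-well potential in a smooth bounded domain of $\R^d$, $d=2,3$. The controls are the intensities of $d+1$ fixed, affinely independent Dirac sources. Let $B_*$ be a ball centred at one of the sources and compactly contained in the domain, whose radius exceeds four times the diameter of the set of sources. From any initial state and in any positive time, we steer the solution uniformly close to any continuous target that is radial in $B_*$ and arbitrary elsewhere. The target can moreover be matched exactly at any finite set of points outside $\overline{B_*}$. With $d$ sources the statement fails in some symmetric domains. The proof uses the Borsuk-Ulam theorem to construct large radial trajectories that start from rest and almost return to rest. Their fast repetition acts on the state as the balayage of potential theory, and the target is then built by composing balayage operators.
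\end{abstract}

\setcounter{section}{1}
\section*{Introduction}

Throughout, $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded connected open set with smooth boundary, and $Q=\Omega\times(0,T)$. Given points $y_0,\dots,y_d\in\Omega$, we study the system
\begin{align}
\varphi'+\Delta^2\varphi-\Delta F'(\varphi)&=\sum_{j=0}^{d}U_j(t)\,\delta_{y_j} &&\text{in } Q,\label{CH1}\\
\frac{\partial\varphi}{\partial\mathbf n}=\frac{\partial\Delta\varphi}{\partial\mathbf n}&=0 &&\text{on }\partial\Omega\times(0,T),\label{CH2}\\
\varphi(0)&=\varphi_0 &&\text{in }\Omega,\label{CH3}
\end{align}
with scalar controls $U_j\in L^2(0,T)$. The potential $F$ is a polynomial of degree four with positive leading coefficient, for instance $(1-s^2)^2/2$. After an affine change of the unknown we may, and do, assume that
\[
F'(s)=s^3-\theta s,\qquad \theta\in\R .
\]
Our only assumption on the sources is the following.
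\begin{enumerate}
\item[\textbf{[A1]}] The points $y_0,\dots,y_d$ are affinely independent, and $B_*=B_\rho(y_0)$ is a ball with $\overline{B_*}\subset\Omega$ and $\rho>4\max_{i,j}|y_i-y_j|$.
\end{enumerate}
Every nonempty open subset of $\Omega$ contains such a configuration together with its ball.

Dharmatti and Greeshma K \cite{DG} asked whether the values of $\varphi(T)$ at finitely many observation points can be driven close to prescribed numbers. Their nonlinear result concerns distributed controls and functions $F'$ of at most linear growth, which excludes the double well. For Dirac controls they consider only the linearised system. We treat the double well and Dirac controls together, and we control the whole profile outside $B_*$.

More precisely, assume \textbf{[A1]}. Let $T,\epsilon>0$, let $\varphi_0\in L^2(\Omega)$, and let $\varphi_1\in C(\overline\Omega)$ be radial about $y_0$ in $B_*$ (constant there, for example). Let $x_1,\dots,x_k\in\overline\Omega\setminus\overline{B_*}$. Theorem \ref{main} provides controls such that
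\[
\|\varphi(T)-\varphi_1\|_{C(\overline\Omega)}<\epsilon
\qquad\text{and}\qquad
\varphi(x_i,T)=\varphi_1(x_i),\quad 1\le i\le k .
\]
No smallness, genericity or spectral condition is required. The number $d+1$ cannot be lowered in a statement valid for all domains (Remark \ref{sharp}). We do not know whether the restriction on the target inside $B_*$ can be removed.

For linear parabolic equations, controllability by finitely many actuators is decided by rank conditions on the eigenfunctions \cite{Sak}. The usual passage to semilinear equations is the fixed point method of \cite{FPZ}. It needs unique continuation from the control region for an adjoint equation with a time-dependent potential, which is not available in general when that region is a finite set. This difficulty has been addressed by letting the point controls move \cite{Kha}. The method also requires a nonlinearity of linear or slightly superlinear growth \cite{FPZ,FCZ}. D\'iaz and Ramos \cite{DR} applied it to equations of Cahn-Hilliard type with sublinear nonlinearities, and gave a superlinear equation for which approximate controllability fails.

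For the double well, the closest result known to us is that of Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT}. They prove global approximate controllability on the torus with a force made of finitely many Fourier modes. Their proof uses the saturation method of Agrachev and Sarychev \cite{AS,Ner}; see also \cite{BDP} for compact manifolds. There the force acts on the whole domain, and new directions come from products of the control profiles. Dirac masses cannot be multiplied, so we need another mechanism.

The mechanism is that a perturbation of a large solution $u$ diffuses with the large coefficient $3u^2$. To exploit it we follow the idea of Coron's return method \cite{Cor}. There are three difficulties.
\begin{itemize}
\item One scalar control must produce a large solution that spreads to a prescribed radius and then disappears. We obtain it from the Borsuk-Ulam theorem, by imposing finitely many conditions at the final time. Large solutions selected by finitely many terminal conditions also appear in the recent work of L\"u and Wang \cite{LW} on the one-dimensional cubic heat equation, where they are studied through the maximum principle.
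\item This solution is not explicit, and no maximum principle is available. We identify its effect from a polynomial energy bound alone, using local energy estimates of the type employed for finite speed of propagation \cite{ADS}. Repeated rapidly, the solution sweeps the state out of a ball onto its boundary.
\item Sweeping is not invertible, so each operation erases part of the earlier work. We build the target in thin layers, by a Runge-type duality argument as in \cite{Lax}. This is where $d+1$ sources are used.
\end{itemize}

Section 2 constructs the return trajectories and computes their effect. Section 3 composes the resulting operations and ends with the main theorem.

\medskip
\noindent\textbf{Preliminaries:} We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $H^2_N=\{f\in H^2(\Omega):\partial f/\partial\mathbf n=0\}$. Balls are open. The state space is $\HH=H^1(\Omega)'$. The \emph{mass} of $\varphi\in\HH$ is $\langle\varphi,1\rangle$, and $\HH^0$ is the subspace of mass zero. Let $\NN$ be the inverse of the Neumann operator $-\Delta$ on elements of mass zero. Since $H^2(\Omega)\subset C(\overline\Omega)$, it maps measures of mass zero into $L^2(\Omega)$. We equip $\HH^0$ with the inner product $(v,w)_*=\langle v,\NN w\rangle$. Then $\|v\|^2\le\|v\|_*\|\nabla v\|$ for $v\in H^1\cap\HH^0$.

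\smallskip
\noindent\textit{Balayage:} For an open set $E$ with $\overline E\subset\Omega$, functions in $H^1_0(E)$ are extended by zero, and
\[
X(E)=\{\Delta z: z\in H_0^1(E)\}
\]
is a closed subspace of $\HH^0$. Each $\varphi\in\HH$ has a unique decomposition $\varphi=\Pi_E\varphi+S_E\varphi$ in which $\Pi_E\varphi\in X(E)$ and $S_E\varphi$ vanishes in $E$. On $\HH^0$, the maps $\Pi_E$ and $S_E$ are complementary orthogonal projections. The operator $S_E$ is the classical balayage, or sweeping, out of $E$ \cite{Lan}. If $\xi\in H^1(\Omega)$ is written as $\xi_0+z$, with $z\in H^1_0(E)$ and $\xi_0$ harmonic in $E$, then
\begin{equation}\label{dual}
\langle S_E\varphi,\xi\rangle=\langle\varphi,\xi_0\rangle .
\end{equation}
For a ball $B$, we denote by $\sigma_B\in\HH$ the uniform probability measure on $\partial B$.

\smallskip
\noindent\textit{Classical results:} We use the following three facts.
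\begin{enumerate}[label=(F\arabic*)]
\item If $\mathcal O\subset\R^{n+1}$ is a bounded, open, symmetric neighbourhood of $0$, every continuous odd map $\partial\mathcal O\to\R^n$ has a zero (Borsuk-Ulam, \cite[\S4]{Dei}).
\item Let $\Psi$ be a proper, convex, lower semicontinuous functional on a Hilbert space, with a minimum at $0$. If $u'+\partial\Psi(u)\ni0$, then for each $t>0$ the set $\partial\Psi(u(t))$ contains an element of norm at most $|u(0)|/t$ \cite[Th\'eor\`eme 3.2]{Bre}.
\item For \eqref{CH1}--\eqref{CH3} without control, data bounded in $L^2$ give solutions bounded in $L^2(0,T;H^2_N)$, and data bounded in $H^2_N$ give solutions bounded in $L^\infty(0,T;H^2_N)$ \cite[Chapter III, \S4.2]{Tem}.
\end{enumerate}

\section{Sweeping a ball with one source}

\textbf{Problem statement:} Let $B$ be a ball centred at a source. We look for controls of short duration that take a given state $\varphi_0$ close to $S_B\varphi_0$. We shall obtain more: suitable controls force the solution to vanish in $B$, in the limit, during a whole time interval. We first describe the limiting system.

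\subsection{Wellposedness of the system}

An \emph{inclusion} is a finite, possibly empty, union $A$ of balls whose closures are disjoint and contained in $\Omega$. Let $\HH_A$ consist of the elements of $\HH$ that vanish in $A$, and put $\HH_A^0=\HH_A\cap\HH^0$ and $V_A=H^1(\Omega)\cap\HH^0_A$. A function of $H^1(\Omega)$ that annihilates $C_c^\infty(\Omega\setminus\overline A)$ belongs to $H^1_0(A)$. Hence $C_c^\infty(\Omega\setminus\overline A)$ is dense in $\HH_A$, and $V_A$ is dense in $\HH^0_A$. Define
\[
\langle M\varphi,\eta\rangle=\int_\Omega\nabla\varphi\cdot\nabla\eta+(\varphi^3-\theta\varphi)\eta ,
\]
and let $M_0$ be the same operator with $\theta=0$.

\begin{definition}[Solution with an inclusion]
Let $\varphi_0\in\HH_A$, and let $h$ be a finite sum of measures on $\Omega$ multiplied by functions in $L^2(0,T)$. A solution is a function $\varphi\in C([0,T];\HH_A)\cap L^2(0,T;H^1)\cap L^4(Q)$ with $\varphi(0)=\varphi_0$, whose mass $m$ satisfies $m'=\langle h,1\rangle$, and such that
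\begin{equation}\label{weak}
\frac{d}{dt}\langle\varphi,\NN\eta\rangle+\langle M\varphi,\eta\rangle=\langle h,\NN\eta\rangle\qquad\text{for all }\eta\in V_A .
\end{equation}
We write $\varphi(t)=\Phi_A(t;\varphi_0,h)$.
\end{definition}

For $A=\emptyset$ this is the weak form of \eqref{CH1}--\eqref{CH3} with source $h$. Fix $e\in C_c^\infty(\Omega\setminus\overline A)$ with integral one. Then \eqref{weak} says that $v=\varphi-me$ solves
\begin{equation}\label{abs}
\frac{d}{dt}(v,\eta)_*+\langle M(v+q),\eta\rangle=(g,\eta)\quad\text{for all }\eta\in V_A,\qquad v(0)=v_0,
\end{equation}
with $q=me$ and $g=\NN(h-m'e)$.

\begin{theorem}[Existence and stability]\label{wp}
For $v_0\in\HH^0_A$, $q\in L^\infty(0,T;H^1)$ and $g\in L^2(Q)$, problem \eqref{abs} has a unique solution $v\in L^2(0,T;V_A)\cap L^4(Q)$. It belongs to $C([0,T];\HH^0_A)$, and in this space it depends on $(v_0,q,g)$ uniformly continuously on bounded sets. If $\varphi_0,\tilde\varphi_0\in\HH_A$ have the same mass, then for every $h$
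\begin{equation}\label{lip}
\|\Phi_A(t;\varphi_0,h)-\Phi_A(t;\tilde\varphi_0,h)\|_*\le \exp(\theta^2t/4)\,\|\varphi_0-\tilde\varphi_0\|_* .
\end{equation}
\end{theorem}

\begin{proof}
For $z\in V_A$ and $q\in H^1\subset L^4$, Young's inequality gives
\begin{align}
\langle M(z+q),z\rangle&\ge\tfrac12\big(\|\nabla z\|^2+\|z\|_{L^4}^4\big)-C(\|q\|_{H^1}),\label{coer}\\
\langle M(z+q)-Mq,z\rangle&\ge\|\nabla z\|^2-|\theta|\,\|z\|^2\ge-\tfrac{\theta^2}{4}\|z\|_*^2 .\label{mono}
\end{align}
So the operator is coercive, and monotone up to a multiple of the identity, in the triple $V_A\subset\HH^0_A\subset V_A'$. The monotonicity method \cite[Chapter 2, \S1]{Lio} gives existence, uniqueness, continuity in time and the energy identity. By \eqref{coer}, bounded data give solutions bounded in $L^2(H^1)\cap L^4(Q)$. Testing the difference of two equations with the difference of the solutions, we obtain from \eqref{mono} and Gronwall's lemma
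\[
\sup_t\|v-\tilde v\|_*^2\le C\big(\|v_0-\tilde v_0\|_*^2+\|q-\tilde q\|_{L^\infty(H^1)}+\|g-\tilde g\|_{L^2(Q)}\big)
\]
on bounded sets of data. When $q=\tilde q$ and $g=\tilde g$, the same computation gives \eqref{lip}.
\end{proof}

\begin{lemma}[Fast injection of mass]\label{inject}
Let $B$ be a ball with centre $y$ and $\overline B\subset\Omega$. Then $\Phi_B(T;\varphi_0,aT^{-1}\delta_y)\to\varphi_0+a\sigma_B$ in $\HH$ as $T\to0$, uniformly for $(\varphi_0,a)$ in compact subsets of $\HH_B\times\R$.
\end{lemma}

\begin{proof}
For $\eta\in V_B$ the function $\NN\eta$ is harmonic in $B$. By the mean value property, the right side of \eqref{abs} equals $T^{-1}(v_1,\eta)_*$ with $v_1=a(\sigma_B-e)\in\HH_B^0$. Given $\epsilon>0$, choose $w_0,w_1\in V_B$ within $\epsilon$ of $v_0,v_1$. By compactness they can be taken from a finite set. By \eqref{coer}, the function $z=v-w_0-(t/T)w_1$ satisfies
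\[
\tfrac12\tfrac{d}{dt}\|z\|_*^2\le\epsilon T^{-1}\|z\|_*+C_\epsilon .
\]
Hence $\|z(T)\|_*\le3\epsilon+(2C_\epsilon T)^{1/2}$, and the claim follows.
\end{proof}

\subsection{The radial problem}

In this subsection all balls are centred at the origin. Fix radii $0<R<R_1<R_2$, put $D=B_{R_2}$, and fix a radial function $\zeta\in C_c^\infty(D)$ equal to one near $\overline{B_{R_1}}$. Let $\Delta_D$ be the Dirichlet Laplacian of $D$, and let $\|u\|_{-1}^2=\langle u,(-\Delta_D)^{-1}u\rangle$. We consider actuators of two types:
\[
\text{(I)}\quad b=\delta_0;\qquad\qquad
\text{(II)}\quad b=-\Delta(\psi^3),\quad \psi\in C_c^\infty(B_R)\text{ radial},\ \psi\ge0,\ \psi\not\equiv0 .
\]
Type II will serve at points where there is no actual source. In both cases $g_b=(-\Delta_D)^{-1}b\in L^2(D)$. For $0<\tau\le1$ consider
\begin{equation}\label{rad}
u'=\Delta\mu+U(t)b,\quad \mu=-\Delta u+u^3\ \text{ in }D\times(0,\tau),\qquad u=\mu=0\ \text{ on }\partial D,\qquad u(0)=0 .
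\end{equation}
This is understood as $(-\Delta_D)^{-1}u'+\mu=Ug_b$ in $H^{-1}(D)$. We have $(s^3-\tilde s^3)(s-\tilde s)\ge\frac14(s-\tilde s)^4$. As in Theorem \ref{wp}, there is a unique solution in $C([0,\tau];H^{-1})\cap L^2(H^1_0)\cap L^4(L^4)$, and it depends continuously on $U\in L^2(0,\tau)$ in these three norms. It is radial, and it is an odd function of $U$. Put
\[
\EE(r)=\int_0^\tau\!\!\int_{r<|x|<R_2}|\nabla u|^2+u^4,\qquad
\kappa(t)=\int_0^tU,\qquad W=\kappa g_b-(-\Delta_D)^{-1}u .
\]
Then
\begin{equation}\label{W}
W'=\mu,\qquad W(0)=0,\qquad u=\Delta W+\kappa b,\qquad W=0\text{ on }\partial D .
\end{equation}
In particular, for smooth $\eta$ compactly supported in $\{r<|x|<R_2\}$,
\begin{equation}\label{Wweak}
|(W(t),\eta)|=\Big|\int_0^t\!\!\int\nabla u\cdot\nabla\eta+u^3\eta\Big|\le C\|\eta\|_{C^1}\big(\tau^{1/2}\EE(r)^{1/2}+\tau^{1/4}\EE(r)^{3/4}\big).
\end{equation}

\begin{prop}[Return trajectories]\label{return}
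For each actuator $b$ and each $\tau\in(0,1]$ there is a step function $U$ such that
\[
\kappa(\tau)=0,\qquad \EE(R)=1,\qquad \EE(0)\le C_b\,\tau^{-8/3},\qquad \|u(\tau)\|_{-1}\le C\tau^{5/4}.
\]
The constants do not depend on $\tau$, and $C$ does not depend on $b$.
\end{prop}

\begin{proof}
The difference $z$ of two solutions of the equation in \eqref{rad} with the same control satisfies $\frac12\frac{d}{dt}\|z\|_{-1}^2\le-\frac14\|z\|_{L^4}^4\le-c\|z\|_{-1}^4$. Thus, whatever the initial data,
\begin{equation}\label{univ}
\|z(t)\|_{-1}\le C(t-s)^{-1/2}\qquad\text{if both solve the equation on }[s,t].
\end{equation}
Let $n=\lceil\tau^{-5/6}\rceil$ and divide $[0,\tau/2]$ into $n+2$ intervals of equal length $l\ge\tau^{11/6}/8$. For $p\in\R^{n+2}$, let $U$ equal $p_j$ on the $j$th interval and $0$ on $(\tau/2,\tau]$.

\emph{Step 1: if $\EE(R)\le1$, then $\max_j|p_j|\le C_bl^{-3/2}$.} By \eqref{W}, and \eqref{Wweak} with $\eta=\Delta\zeta$,
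\[
|\langle u(t),\zeta\rangle-\kappa(t)\langle b,1\rangle|\le C .
\]
Let $u_j\in H^1_0(D)$ be the steady state defined by $-\Delta u_j+u_j^3=p_jg_b$. Applying \eqref{univ} to $u-u_j$, we find that on the second half of the $j$th interval
\begin{equation}\label{step}
|(u_j,\zeta)-\kappa(t)\langle b,1\rangle|\le Cl^{-1/2}.
\end{equation}
For type I we have $\langle b,1\rangle=1$. Comparing \eqref{step} at the two ends of this half interval gives $|p_j|l\le Cl^{-1/2}$. For type II we have $\langle b,1\rangle=0$ and $g_b=\psi^3$. Testing the steady equation with $u_j-p_j^{1/3}\psi$ gives
\[
\|u_j-p_j^{1/3}\psi\|_{L^4}^4\le|p_j|^{2/3}\|\nabla\psi\|^2 .
\]
So \eqref{step} yields $|p_j|^{1/3}\int\psi\le C_b|p_j|^{1/6}+Cl^{-1/2}$, and the bound follows in this case too.

The energy identity for \eqref{rad} and Young's inequality now give
\[
\EE(0)\le C_b\int_0^\tau|U|^{4/3}\le C_b\,\tau l^{-2}\le C_b\,\tau^{-8/3}.
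\]

\emph{Step 2: choice of $p$.} The set $\mathcal O=\{p:\EE(R)<1\}$ is open, symmetric and contains $0$. It is bounded by Step 1. By (F1) there is $p\in\partial\mathcal O$ such that $\kappa(\tau)=0$ and $u(\tau)$ is orthogonal to the first $n$ radial eigenfunctions of $-\Delta_D$. For this $p$ we have $\EE(R)=1$.

\emph{Step 3: the final state.} By \eqref{univ}, $\|u(3\tau/4)\|_{-1}\le C\tau^{-1/2}$. On $[3\tau/4,\tau]$, $u$ is the gradient flow in $H^{-1}(D)$ of $\int\frac12|\nabla u|^2+\frac14u^4$. By (F2), $\mu(\tau)\in H^1_0(D)$ and $\|\nabla\mu(\tau)\|\le C\tau^{-3/2}$. At time $\tau$ we therefore have $u\in H^2\cap H^1_0$ and
\[
\|\nabla u\|^2\le(\mu,u)\le\|\nabla\mu\|\,\|u\|_{-1}\le C\tau^{-2},\qquad
\|\Delta u\|^2\le(\mu,-\Delta u)\le\|\nabla\mu\|\,\|\nabla u\|\le C\tau^{-5/2}.
\]
The $(n+1)$th radial eigenvalue is at least $cn^2$. Hence $\|u(\tau)\|_{-1}\le Cn^{-3}\|\Delta u(\tau)\|\le C\tau^{5/4}$.
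\end{proof}

For each small $\tau$ we now fix an actuator $b_\tau$ and a control $U_\tau$ given by Proposition \ref{return}. Either $b_\tau=\delta_0$ for all $\tau$, or all $b_\tau$ are of type II. In the second case we let the support of $\psi$ shrink to $\{0\}$ as $\tau\to0$, so slowly that $C_{b_\tau}\le\tau^{-1/12}$. In both cases, for small $\tau$,
\begin{equation}\label{family}
\EE(R)=1,\qquad\EE(0)\le\tau^{-11/4},\qquad\kappa(\tau)=0,\qquad\|\nabla W(\tau)\|\le C\tau^{5/4}.
\end{equation}
Constants below may depend on the radii involved, but never on $\tau$.

Let $0<r\le R_1$, and let $\tau$ be so small that $b_\tau$ is supported in $B_{r/2}$. On the shell $\{r<|x|<R_2\}$ we have
\begin{equation}\label{Wreg}
\|W\|_{L^4(0,\tau;W^{2,4})}\le C\EE(r)^{1/4},\qquad \|W\|_{L^2(0,\tau;H^3)}\le C\EE(r)^{1/2}.
\end{equation}
Indeed, there $W=W_1+\beta(t)g_{\delta_0}$, where $W_1$ solves the ordinary differential equation $\Delta W_1=u$ with zero Cauchy data at $|x|=R_2$. The function $W_1$ satisfies \eqref{Wreg}, by Poincar\'e's inequality for $u$. Next apply \eqref{Wweak} with a fixed $\eta\ge0$, $\eta\not\equiv0$, supported in $\{R_1<|x|<R_2\}$. This gives $|\beta(t)|\le C\|W_1(t)\|+C\EE(R_1)^{1/2}$. Since $\EE(R_1)\le\min\{1,\EE(r)\}$, the bounds \eqref{Wreg} follow.

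The next lemma shows that little energy crosses a shell on which $W$ is small in a weak sense. We regard $W$ as a function of $s=|x|$, and we put
\[
\Theta(r)=\min\big\{(\EE(r)/\tau)^{1/4},\ (\EE(r)/\tau)^{1/2}\big\}.
\]

\begin{lemma}[Decay across a shell]\label{decay}
Let $I=(r,r')$ with $0<r<r'\le R_1$, and let $0<\delta\le1$. Let $k\in H^1(I)$ satisfy $\|k\|_{H^1}+\|1/k\|_{L^\infty}\le C_0$. Suppose that for almost every $t$ and all $\eta\in C_c^\infty(I)$,
\begin{equation}\label{hyp}
\Big|\int_I kW(t)\eta\,ds\Big|\le\delta\,\|\eta\|_{C^3}\big(\|W(t)\|_{H^2(I)}+\Theta(r)\big).
\end{equation}
Then $\EE(r')\le C\delta^{1/20}\EE(r)$ for small $\tau$, with $C=C(I,C_0)$.
\end{lemma}

\begin{proof}
Let $Z(t)$ denote the last bracket in \eqref{hyp}. We have $\|kW\|_{H^{-4}(I)}\le C\delta Z$ and $\|kW\|_{H^1(I)}\le CZ$. By interpolation, $\|W\|_{L^2(I)}\le C\delta^{1/5}Z$. By \eqref{Wreg} and the definition of $\Theta$, we have $\|Z\|_{L^4(0,\tau)}\le C\EE(r)^{1/4}$ and $\|Z\|_{L^2(0,\tau)}\le C\EE(r)^{1/2}$. On $I$ we also have
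\[
\|W\|_{W^{1,4}}\le C\|W\|_{L^2}^{1/4}\|W\|_{H^2}^{3/4},\qquad \|W\|_{H^2}\le C\|W\|_{L^2}^{1/3}\|W\|_{H^3}^{2/3}.
\]
H\"older's inequality in time and \eqref{Wreg} then give
\begin{equation}\label{gain}
\|W\|_{L^4(W^{1,4}(I))}\le C\delta^{1/20}\EE(r)^{1/4},\qquad\|W\|_{L^2(H^2(I))}\le C\delta^{1/15}\EE(r)^{1/2}.
\end{equation}
Let $\chi\ge0$ be smooth and radial, zero near $\{s\le r\}$ and one near $\{s\ge r'\}$. Test $W'=\mu$ with $\operatorname{div}(\chi\nabla W)=\chi u+\nabla\chi\cdot\nabla W$, which belongs to $L^2(H^1_0)\cap L^4(L^4)$. After mollification in time we obtain
\[
\frac12\int\chi|\nabla W(\tau)|^2+\iint\chi\big(|\nabla u|^2+u^4\big)
=-\iint \Big[u^3\,\nabla\chi\cdot\nabla W+\nabla u\cdot\big(u\nabla\chi+\nabla(\nabla\chi\cdot\nabla W)\big)\Big].
\]
Since $u=\Delta W$ on the shell, it follows that
\[
\EE(r')\le C\EE(r)^{3/4}\|W\|_{L^4(W^{1,4}(I))}+C\EE(r)^{1/2}\|W\|_{L^2(H^2(I))}.
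\]
We conclude by \eqref{gain}.
\end{proof}

\begin{coro}\label{outside}
For every $r'>R$ and every $N$, we have $\EE(r')=O(\tau^N)$ as $\tau\to0$.
\end{coro}

\begin{proof}
We may assume $r'\le R_1$. For $r\ge R$ we have $\EE(r)\le1$, so the right side of \eqref{Wweak} is at most $C\tau^{1/2}\|\eta\|_{C^1}\Theta(r)$. Thus \eqref{hyp} holds with $k=s^{d-1}$ and $\delta=C\tau^{1/2}$ on every subinterval of $(R,r')$. Apply Lemma \ref{decay} on $40N$ consecutive subintervals.
\end{proof}

\subsection{The nonlinear problem}

Let $A$ be an inclusion, and let $B=B_R(y)$ satisfy $\overline B\subset\Omega\setminus\overline A$. Take $y$ as the origin and choose $R_2$ with $\overline D\subset\Omega\setminus\overline A$. Fix $T>0$. For a large integer $J$ put $\tau=T/J$, and let $h_J$ be the $\tau$-periodic extension in time of $U_\tau b_\tau$.

\begin{theorem}[Fast repetition creates an inclusion]\label{sweep}
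For actuators of either type,
\[
\Phi_A(T;\varphi_0,h_J+a\delta_y)\longrightarrow\Phi_{A\cup B}(T;S_B\varphi_0,a\delta_y)\quad\text{in }\HH\text{ as }J\to\infty,
\]
uniformly for $(\varphi_0,a)$ in compact subsets of $\HH_A\times\R$.
\end{theorem}

\begin{proof}
The limit is continuous in $(\varphi_0,a)$. So it suffices to take a sequence of integers $J\to\infty$ and data $(\varphi_{0,J},a_J)\to(\varphi_0,a)$, and to prove convergence along a subsequence. Let $\varphi_J$ be the corresponding solutions.

\emph{Step 1: the energy inequality.} On $[0,\tau)$ define
\[
\tilde u=\Delta(\zeta W)+\kappa b_\tau=\zeta u+2\nabla\zeta\cdot\nabla W+W\Delta\zeta .
\]
Extend it by zero to $\Omega$, and periodically in time. It equals $u$ in $B_{R_1}$, and within each period $\tilde u'=\Delta(\zeta\mu)+h_J$. By \eqref{family}, its jumps have mass zero and their norms add up to $O(\tau^{1/4})$. By \eqref{Wreg} and Corollary \ref{outside},
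\begin{equation}\label{tail}
\tilde u\to0\quad\text{in }L^2(0,T;H^1)\cap L^4(0,T;L^4)\text{ on }\Omega\setminus\overline{B_{r'}},\text{ for every }r'>R .
\end{equation}
The functional $\varrho=\zeta\mu-M_0\tilde u$ involves only the values of $u$ and $\tilde u$ outside $B_{R_1}$. For the same reasons, $\varrho\to0$ in $L^2(0,T;\HH)+L^{4/3}(Q)$.

Choose $e$ supported outside $\overline A\cup\overline D$. Put $m_J(t)=\langle\varphi_{0,J},1\rangle+a_Jt$ and $v_J=\varphi_J-\tilde u-m_Je$, which takes values in $\HH^0_A$. Within each period, for $\eta\in V_A$,
\begin{equation}\label{veq}
\frac{d}{dt}(v_J,\eta)_*+\langle M(v_J+m_Je+\tilde u)-M_0\tilde u,\eta\rangle=a_J\big(\NN(\delta_y-e),\eta\big)+\langle\varrho,\eta\rangle .
\end{equation}
Take $\eta=v_J$. The supports of $e$ and $\tilde u$ are disjoint, and for real numbers $s,v$ we have
\[
\big((s+v)^3-s^3\big)v\ge\tfrac18(s^2v^2+v^4),\qquad |\theta sv|\le\tfrac1{16}s^2v^2+C .
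\]
Young's inequality and the bound on the jumps show first that $\sup_t\|v_J\|_*\le C$. They then give, uniformly in $t\in[0,T]$,
\begin{equation}\label{energy}
\|v_J(T)\|_*^2+c\int_t^T\mathcal D_J\le\|v_J(t)\|_*^2+C(T-t)+o(1),\qquad
\mathcal D_J=\int_\Omega|\nabla v_J|^2+\tilde u^2v_J^2+v_J^4 .
\end{equation}

\emph{Step 2: $v_J\to0$ in $L^2(B\times(0,T))$.} Fix $L>1$. Call a time $t_0$ \emph{good} if $\mathcal D_J(t_0)\le L$ and the integral of $\mathcal D_J$ over the period containing $t_0$ is at most $L\tau$. By \eqref{energy}, the other times have measure at most $C/L$, and $v_J$ is bounded in $L^4(Q)$. It is therefore enough to prove, for each $L$, that $\|v_J(t_0)\|_{L^2(B)}\to0$ uniformly over good times.

Suppose that this fails. Along a subsequence there are good times $t_0=t_0(J)$ such that $v_J(t_0)$ converges weakly in $H^1$ to a function that does not vanish identically in $B$. Hence there are a spherical harmonic $Y$ and an interval $[r_1,r_2]\subset(0,R)$ on which the functions
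\[
k_J(s)=s^{d-1}\int_{\mathbb S^{d-1}}v_J(s\vartheta,t_0)\,Y(\vartheta)\,d\vartheta
\]
are bounded in $H^1$ and, for large $J$, bounded below by a positive constant. We shall verify \eqref{hyp} on each subinterval $I=(r,r')$ of $[r_1,r_2]$.

Shift time so that the period containing $t_0$ is $[0,\tau)$. Write $v=v_J$, $\Lambda=\{r<|x|<r'\}$ and $\EE=\EE(r)$. By \eqref{family},
\begin{equation}\label{size}
\EE\ge1,\qquad\Theta(r)=(\EE/\tau)^{1/4},\qquad(\tau^3\EE)^{1/4}\le\tau^{1/16}.
\end{equation}
In $\Lambda\times(0,\tau)$ we have
\[
v'=\Delta(-\Delta v+f),\qquad f=(u+v)^3-u^3-\theta(u+v).
\]
Since $t_0$ is good, on this cylinder $\|v\|_{L^2(H^1)}+\|uv\|_{L^2}\le C\tau^{1/2}$ and $\|v\|_{L^4}\le C\tau^{1/4}$. Consequently
\begin{equation}\label{fbound}
\|f\|_{L^{4/3}}\le C\big(\|uv\|_{L^2}\|u\|_{L^4}+\|v\|_{L^4}^3+\tau^{1/2}\|u+v\|_{L^4}\big)\le C\tau^{1/2}\EE^{1/4}.
\end{equation}
Let $\chi\in C_c^\infty(\Lambda)$. By \eqref{Wreg} and mollification in time, we may differentiate the pairing of $v$ with $\chi W$. Since $W(0)=0$, we get
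\[
\langle v(t),\chi W(t)\rangle=\int_0^t\!\!\int_\Lambda\nabla(\chi v)\cdot\nabla u+\chi\,(uv)\,u^2+\nabla v\cdot\nabla\Delta(\chi W)+f\,\Delta(\chi W).
\]
By \eqref{Wreg} and \eqref{fbound}, each of the four terms is at most $C\|\chi\|_{C^3}\tau^{1/2}\EE^{1/2}$. As $\tau^{1/2}\EE^{1/2}=(\tau^3\EE)^{1/4}\Theta(r)$, this yields
\begin{equation}\label{orth}
|\langle v(t),\chi W(t)\rangle|\le C\tau^{1/16}\|\chi\|_{C^3}\,\Theta(r).
\end{equation}
Next we replace $v(t)$ by $v(t_0)$. The equation for $v$, \eqref{size} and \eqref{fbound} give
\[
\|v(t)-v(t_0)\|_{H^{-3}(\Lambda)}\le C\big(\tau^{1/2}\|\nabla v\|_{L^2}+\tau^{1/4}\|f\|_{L^{4/3}}\big)\le C\tau^{1/16}.
\]
The same difference is bounded in $H^{-1}(\Lambda)$, so by interpolation its norm in $H^{-2}(\Lambda)$ is at most $C\tau^{1/32}$. Together with \eqref{orth}, this gives
\[
|(v(t_0),\chi W(t))|\le C\tau^{1/32}\|\chi\|_{C^3}\big(\|W(t)\|_{H^2(I)}+\Theta(r)\big).
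\]
The choice $\chi=\eta(s)Y(\vartheta)$ gives \eqref{hyp} with $k=k_J$ and $\delta=C\tau^{1/32}$.

Now divide $[r_1,r_2]$ into $N$ equal intervals and apply Lemma \ref{decay} on each of them. We find
\[
1=\EE(R)\le\EE(r_2)\le C_N\,\tau^{N/640}\,\EE(0)\le C_N\,\tau^{N/640-11/4}.
\]
For $N>1760$ this is impossible as $\tau\to0$. Step 2 is proved.

\emph{Step 3: the limit equation.} Let $\mathcal T$ be the set of $\eta\in V_{A\cup B}$ that vanish near $\overline B$. It is dense in $V_{A\cup B}$ and in $\HH^0_{A\cup B}$. Let $\eta\in\mathcal T$. By \eqref{tail}, \eqref{veq} and \eqref{energy}, $(v_J,\eta)_*$ is the sum of a function bounded in $W^{1,4/3}(0,T)$ and a step function that tends uniformly to zero. Along a subsequence, $(v_J,\eta)_*$ therefore converges uniformly on $[0,T]$ for every $\eta\in\HH^0_{A\cup B}$.

For each $\epsilon>0$ there are $C$ and $\eta_1,\dots,\eta_n\in\mathcal T$ such that
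\[
\|z\|\le\epsilon\|\nabla z\|+C\|z\|_{L^2(B)}+C\sum_i|(z,\eta_i)_*|\qquad\text{for all }z\in V_A .
\]
Otherwise Rellich's theorem would produce a nonzero element of $V_{A\cup B}$ orthogonal to $\mathcal T$. Applying this inequality to $v_J-v_{J'}$ and using Step 2, we see that $v_J$ converges in $L^2(Q)$ to some $v\in L^2(0,T;V_{A\cup B})\cap L^4(Q)$.

Let $m=\lim m_J$. We can now pass to the limit in the time integral of \eqref{veq} for $\eta\in\mathcal T$; the cubic terms converge weakly in $L^{4/3}$ on the support of $\eta$. Thus $v$ solves \eqref{abs} for the inclusion $A\cup B$, with $q=me$, $g=a\NN(\delta_y-e)$ and initial value $S_B\varphi_0-m(0)e$. By uniqueness, $v+me=\Phi_{A\cup B}(\cdot\,;S_B\varphi_0,a\delta_y)$. Moreover, $(v_J(T),\eta)_*\to(v(T),\eta)_*$ for all $\eta\in\HH^0_{A\cup B}$.

\emph{Step 4: the final time.} Along a further subsequence, $v_J(t)\to v(t)$ in $L^2$ for almost every $t$. Using such times in \eqref{energy} and letting $t\to T$, we get $\limsup\|v_J(T)\|_*\le\|v(T)\|_*$. Since also $(v_J(T),v(T))_*\to\|v(T)\|_*^2$, we conclude that $v_J(T)\to v(T)$ in $\HH$. Finally $\tilde u(T)=0$, so $\varphi_J(T)\to v(T)+m(T)e$.
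\end{proof}

\section{Approximate controllability with \texorpdfstring{$d+1$}{d+1} point sources}

\textbf{Problem statement:} We assume \textbf{[A1]} from now on and write $\Omega_*=\Omega\setminus\overline{B_*}$. Our aim is to compose the operations of Section 2 so as to produce an arbitrary profile in $\Omega_*$.

Exact matching at the observation points will come from Brouwer's theorem. For this reason, as in the uniform saturation argument of \cite{GHM}, we let all objects depend continuously on a parameter in a fixed compact metric space $K$. A \emph{family} is a continuous map $K\to\HH$. A continuous map on $K$ is \emph{simple} if its range lies in a finite-dimensional space. By a partition of unity, a continuous map into the closure of a subspace is a uniform limit of simple maps into that subspace.

\begin{definition}[Reachable families]
For families $\alpha,\beta$ and $T\ge0$, we write $\alpha\reach{T}\beta$ if for every $\epsilon>0$ there are $T'\in(0,T+\epsilon)$ and $U_0,\dots,U_d\in C(K;L^2(0,T'))$ such that
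\[
\sup_K\Big\|\Phi_\emptyset\Big(T';\alpha,\sum_jU_j\delta_{y_j}\Big)-\beta\Big\|_\HH<\epsilon .
\]
\end{definition}

We use the following two rules without further comment.
\begin{enumerate}[label=\roman*)]
\item If $\alpha\reach{T_1}\beta\reach{T_2}\gamma$, then $\alpha\reach{T_1+T_2}\gamma$. To see this, choose the second control first and use the continuity in Theorem \ref{wp}.
\item Let $\alpha_n\reach{T_n}\beta_n$, where $T_n\to T$, $\alpha_n\to\alpha$ and $\beta_n\to\beta$ uniformly, and $\alpha_n$ has the same mass as $\alpha$. Then $\alpha\reach{T}\beta$. This follows from \eqref{lip}, whose constant does not depend on the control.
\end{enumerate}

For a ball $B$, let $Y(B)$ be the closed span in $\HH$ of the measures $\sigma_{B'}$, where $B'\subseteq B$ is concentric with $B$. A function of $H^1(\Omega)$ that annihilates $Y(B)$ has zero spherical means in $B$. Hence $Y(B)$ contains every radial function of $L^2(B)$, extended by zero.

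\begin{lemma}\label{basic}
Let $B$ be a ball centred at one of the sources, with $\overline B\subset\Omega$. For every family $\alpha$, every $T>0$ and every $\beta\in C(K;Y(B))$,
\[
\alpha\reach{T}\Phi_B(T;S_B\alpha,0)\qquad\text{and}\qquad\alpha\reach{0}S_B\alpha+\beta .
\]
\end{lemma}

\begin{proof}
Let $y$ be the centre of $B$ and let $a\in C(K)$. Theorem \ref{sweep}, with $A=\emptyset$ and type I actuators, gives $\alpha\reach{T}\Phi_B(T;S_B\alpha,aT^{-1}\delta_y)$. The case $a=0$ is the first claim. Letting $T\to0$ and using Lemma \ref{inject}, we get $\alpha\reach0S_B\alpha+a\sigma_B$. Repeat this with concentric balls $B_i$ of decreasing radii. The state already vanishes in each new ball, so the new sweeping leaves it unchanged. Thus $\alpha\reach0S_B\alpha+\sum_ia_i\sigma_{B_i}$ for any $a_i\in C(K)$, and such sums approximate $\beta$.
\end{proof}

\subsection{The linear problem}

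The next lemma involves only balayage operators. It shows how data that we can prescribe inside a ball $E$ can be deposited outside $E$.

\begin{lemma}[Deposition by layers]\label{layers}
Write $B_r=B_r(y)$ and let $0<r_-<r_+$. Let $E$ be a ball such that $B_{r_-}\subset E$ and $\overline E\cup\overline{B_{r_+}}\subset\Omega$. Let $\II$ be a subspace of $H^1_0(E)$ with the following unique continuation property for every $r\in(r_-,r_+]$.
\begin{enumerate}
\item[\textup{(UC)}] If $z\in H^1_0(B_r)$ is harmonic in $B_r\cap E$ and $(\nabla z,\nabla\phi)=0$ for all $\phi\in\II$, then $z=0$ in $E$.
\end{enumerate}
Let $\alpha_0,\gamma$ be families with $\alpha_0-\gamma\in X(B_{r_+})$, and let $\epsilon>0$. Then there are radii $r_+=r_0>\dots>r_n=r_-$ and simple maps $\phi_i:K\to\II$ such that the families
\begin{equation}\label{rec}
\alpha_{i+1}=S_{B_{r_i}}\big(S_E\alpha_i+\Delta\phi_i\big),\qquad0\le i<n,
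\end{equation}
satisfy $\|S_E(\alpha_n-\gamma)\|_*<\epsilon$ on $K$.

Suppose that $d=3$, that $\alpha_0=0$, and that $\gamma$ and all elements of $\II$ are invariant under the rotations about an axis through the centres of $E$ and $B_r$. Then it is enough to assume \textup{(UC)} for invariant $z$.
\end{lemma}

\begin{proof}
Let $\Lambda_i=B_{r_i}\setminus\overline{B_{r_{i+1}}}$ and $\Lambda=\bigcup_i\Lambda_i$. By Poincar\'e's inequality, $\|\Pi_\Lambda f\|_*\le C\max_i(r_i-r_{i+1})\|f\|$ for $f\in L^2$. The operators $\Pi_\Lambda$ are uniformly bounded on $\HH$, so they tend to zero on compact sets as the mesh does. Fix the radii so that $\gamma'=S_\Lambda\gamma$ satisfies $\|\gamma'-\gamma\|_*<\epsilon/2$ on $K$. Let $Z_i$ be the closure of $X(B_{r_i})+X(E)$. Then $\alpha_0\in\gamma'+Z_0$ and $Z_n=X(E)$.

Fix the parameter for the moment. We claim that, for every $\alpha\in\gamma'+Z_i$,
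\begin{equation}\label{claim}
w:=S_{B_{r_i}}S_E\alpha-\gamma'\quad\text{belongs to the closure of}\quad Z_{i+1}+S_{B_{r_i}}\Delta\II .
\end{equation}
Note that $w\in Z_i$ and that $w$ vanishes in $\Lambda_i$. Let $\xi\in H^1(\Omega)$ annihilate the space on the right of \eqref{claim}. Then $\xi$ is harmonic in $B_{r_{i+1}}\cup E$. Write $\xi=\xi_0+z$, with $z\in H^1_0(B_{r_i})$ and $\xi_0$ harmonic in $B_{r_i}$. For $\phi\in\II$ we have $\langle\Delta\phi,\xi_0\rangle=0$ by \eqref{dual}, and $\langle\Delta\phi,\xi\rangle=0$ because $\Delta\phi\in X(E)$. So (UC) applies, and $z=0$ in $E$.

Since $z$ is harmonic in $B_{r_{i+1}}$ and vanishes in $B_{r_-}$, it vanishes in $B_{r_{i+1}}$. Hence $z\in H^1_0(\Lambda_i)$ and $\langle w,z\rangle=0$. Also $\xi_0$ is harmonic in both $B_{r_i}$ and $E$, so it annihilates $Z_i$, and $\langle w,\xi_0\rangle=0$. Thus $\langle w,\xi\rangle=0$, and \eqref{claim} follows from the Hahn-Banach theorem.

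For fixed $\phi_i$, the step \eqref{rec} does not increase distances in $\|\cdot\|_*$. Apply \eqref{claim} to the point of $\gamma'+Z_i$ nearest to $\alpha_i$. This lets us choose $\phi_i$ with
\[
\operatorname{dist}(\alpha_{i+1},\gamma'+Z_{i+1})\le\operatorname{dist}(\alpha_i,\gamma'+Z_i)+\frac{\epsilon}{2n}.
\]
After $n$ steps, $\|S_E(\alpha_n-\gamma)\|_*=\operatorname{dist}(\alpha_n,\gamma+X(E))<\epsilon$. The same $(\phi_i)$ works for nearby parameters, and $\alpha_n$ is affine in $(\phi_i)$. A partition of unity on $K$ therefore gives the simple maps.

In the invariant case, the rotations act isometrically on $X(E\cup B_{r_+})$ and preserve each $Z_i$. So $\gamma'$, the $\alpha_i$, the nearest points and $w$ are all invariant. We may then average $\xi$ over the rotations in a neighbourhood of $\overline E\cup\overline{B_{r_+}}$. The average still annihilates the space in \eqref{claim} and has the same pairing with $w$, and the corresponding $z$ is invariant.
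\end{proof}

Call a ball $O$ with $\overline O\subset\Omega_*$ \emph{free} if
\[
\alpha\reach0\alpha+\beta\qquad\text{for all }\alpha\in C(K;\HH_{B_*})\text{ and }\beta\in C(K;X(O)).
\]
A ball contained in a free ball is free.

\begin{prop}\label{first}
There is a free ball.
\end{prop}

\begin{proof}
\emph{Step 1: geometry.} Put $d_{ij}=|y_i-y_j|$. Let $P$ be the hyperplane through $y_1,\dots,y_d$, and let $\varsigma$ be the reflection in $P$. Write $B_r=B_r(y_1)$. For $\nu\ge0$ set
\[
r_-=\rho-d_{01},\qquad r_+=r_-+\nu,\qquad B'=B_{r_--d_{12}+2\nu}(y_2),\qquad B''=B_{r_--d_{12}-d_{23}+3\nu}(y_3).
\]
The last ball is used only if $d=3$. Let $G=B'$ if $d=2$, and $G=B'\setminus\overline{B''}$ if $d=3$.

For $\nu=0$, each of the balls $B_*\supset B_{r_-}\supset B'\supset B''$ is internally tangent to the preceding one. The points of contact lie in the directions $y_1-y_0$, $y_2-y_1$ and $y_3-y_2$ from the centres, and no two of these directions are parallel. The first point of contact is not on $P$, so its mirror image lies in $B_*$. We can therefore fix $\nu>0$ so small that the following hold.
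\begin{enumerate}[label=(\alph*)]
\item $\overline{B_{r_+}}\subset\Omega\cap(B_*\cup\varsigma B_*)$, and the closures of $B'$ and $B''$ lie in $B_*$.
\item For $r\in(r_-,r_+]$, the point $y_1+r(y_2-y_1)/d_{12}$ of $\partial B_r$ lies in $G$.
\end{enumerate}
If $d=3$, then $y_2\in B''$ by \textbf{[A1]}. Moreover, $B''$ meets every sphere about $y_2$ whose radius is at most that of $B'$, on the ray from $y_2$ through $y_3$.

Let $\II$ be the space of functions in $C_c^\infty(G)$ that depend only on the distances to $y_2,\dots,y_d$.

\emph{Step 2.} We claim that, for every family $\alpha$ and every simple map $\phi:K\to\II$,
\begin{equation}\label{ink}
\alpha\reach0S_{B_*}\alpha+\Delta\phi .
\end{equation}
First sweep $B_*$. Later sweepings of balls contained in $B_*$ do not change $S_{B_*}\alpha$. If $d=2$, \eqref{ink} is then Lemma \ref{basic} for the ball $B'$.

If $d=3$, we use the invariant form of Lemma \ref{layers}, with the axis through $y_2$ and $y_3$. We take the centre $y_2$, the outer ball $B'$, a small inner radius, $E=B''$, the radial functions of $C_c^\infty(B'')$ as the subspace, and $\gamma=\Delta\phi$. Let $z$ be an invariant function as in (UC), on a ball $B_s(y_2)$. It is smooth up to $\Gamma'=\partial B_s(y_2)\cap B''\neq\emptyset$. By Green's formula, its normal derivative on $\Gamma'$ is orthogonal to all radial functions of $C_c^\infty(B'')$. This normal derivative depends only on $|x-y_3|$, so it is zero. Thus $z$ has zero Cauchy data on $\Gamma'$, and it vanishes in the convex set $B_s(y_2)\cap B''$. This proves (UC). Lemma \ref{basic} realises each step of \eqref{rec}, as well as a final sweeping of $B''$. Since $S_{B''}\Delta\phi=\Delta\phi$, we obtain \eqref{ink}.

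\emph{Step 3: \textup{(UC)} holds for the centre $y_1$, the ball $E=B_*$ and the space $\II$.} Let $z$ be as in (UC), and put $z_e=z+z\circ\varsigma$. The function $z_e$ is harmonic in the convex set $B_r\cap B_*\cap\varsigma B_*$, which contains $B_r\cap G$. It vanishes on $\Gamma=\partial B_r\cap G$, which is nonempty by (b). The elements of $\II$ are even under $\varsigma$, so
\[
0=(\nabla z_e,\nabla\phi)=\int_\Gamma\phi\,\frac{\partial z_e}{\partial\mathbf n}\qquad\text{for all }\phi\in\II .
\]
A point of $\partial B_r$ is determined up to $\varsigma$ by its distances to $y_2,\dots,y_d$, and these distances are local coordinates on $\partial B_r\setminus P$. Hence the even function $\partial z_e/\partial\mathbf n$ vanishes on $\Gamma$. By uniqueness for the Cauchy problem, $z_e=0$ in $B_r\cap B_*\cap\varsigma B_*$.

Consequently $z$ on $B_r\cap B_*$ and $-z\circ\varsigma$ on $B_r\cap\varsigma B_*$ agree on the overlap. By (a), they define a harmonic function in $B_r$ with zero boundary values. This function is zero, and so $z=0$ in $B_*$.

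\emph{Step 4.} Let $O$ be a ball whose closure lies in the nonempty open set $B_{r_+}\setminus\overline{B_*}$. Given $\alpha\in C(K;\HH_{B_*})$ and $\beta\in C(K;X(O))$, apply Lemma \ref{layers} with $\alpha_0=\alpha$ and $\gamma=\alpha+\beta$. By \eqref{ink} and Lemma \ref{basic},
\[
\alpha\reach0\alpha_n\reach0S_{B_*}\alpha_n=\gamma+S_{B_*}(\alpha_n-\gamma).
\]
The last term is arbitrarily small, so $O$ is free.
\end{proof}

\subsection{Propagation through the domain}

We next show that a free ball can play the part of a new source.

\begin{lemma}\label{split}
Let $h=-\sum_{i=1}^nU_i(t)\Delta\phi_i$, where $U_i\in C(K;L^2(0,T))$ and each $\phi_i$ is smooth and compactly supported in a free ball. Then $\alpha\reach{T}\Phi_{B_*}(T;\alpha,h)$ for every $\alpha\in C(K;\HH_{B_*})$.
\end{lemma}

\begin{proof}
Let $m$ be the mass of $\alpha$, and let $H(t)=\int_0^th$. The solution equals $v+q$, where $q=me+H$ and $v$ solves \eqref{abs} with $A=B_*$ and $g=0$. Replace $H$ by the step function $H_N(t)=H(\frac TN\lfloor Nt/T\rfloor)$. The corresponding function $v_N+q_N$ follows the flow $\Phi_{B_*}(\cdot\,;\cdot\,,0)$ on $N$ intervals, with jumps in the span of the $\Delta\phi_i$. By Lemma \ref{basic} and the definition of a free ball, $\alpha\reach T(v_N+q_N)(T)$. Since $H_N\to H$ in $L^\infty(0,T;H^1)$ uniformly on $K$, we conclude by Theorem \ref{wp}.
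\end{proof}

\begin{prop}\label{all}
Every point of $\Omega_*$ is the centre of a free ball.
\end{prop}

\begin{proof}
Let $O=B_{r_+}(x)$ be free, and let $y\in O\setminus\{x\}$ satisfy $\overline{B_{r_+}(y)}\subset\Omega_*$. We show that $B_{r_+}(y)$ is free.

Let $B=B_r(y)$ with $r\le r_+$, and let $\alpha\in C(K;\HH_{B_*})$. Consider Theorem \ref{sweep} with $A=B_*$, $a=0$ and type II actuators. For large $J$ these actuators are supported in $O$, so Lemma \ref{split} applies to $h_J$. Letting $J\to\infty$, we get $\alpha\reach T\Phi_{B_*\cup B}(T;S_B\alpha,0)$. Letting $T\to0$, we get $\alpha\reach0S_B\alpha$.

Now let $\beta\in C(K;X(B_{r_+}(y)))$. Apply Lemma \ref{layers} with $E=O$, $\II=H^1_0(O)$, a small $r_-$, $\alpha_0=\alpha$ and $\gamma=\alpha+\beta$. A function $z$ as in (UC) is harmonic in $O$ and vanishes in the nonempty open set $O\setminus\overline{B_r(y)}$, so (UC) holds. Each step of \eqref{rec} is a translation by an element of $X(O)$ followed by a sweeping of the kind just obtained, and it preserves $\HH_{B_*}$. Therefore
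\[
\alpha\reach0\alpha_n\reach0\alpha_n-\Pi_O(\alpha_n-\gamma)=\gamma+S_O(\alpha_n-\gamma),
\]
and $B_{r_+}(y)$ is free.

The set $\Omega_*$ is connected. Hence any of its points can be joined to the ball of Proposition \ref{first} by finitely many such steps, with a fixed small radius.
\end{proof}

\begin{prop}\label{weakmain}
Let $\gamma\in C(K;L^2(\Omega))$ be radial in $B_*$. Then $\alpha\reach0\gamma$ for every family $\alpha$.
\end{prop}

\begin{proof}
Let $\bar\gamma=\gamma\mathbf 1_{\Omega_*}$. By Lemma \ref{basic}, $\bar\gamma\reach0\gamma$. By the same lemma, $\alpha\reach0\bar\alpha:=S_{B_*}\alpha+a\sigma_{B_*}$, where we choose $a\in C(K)$ so that $\bar\alpha$ and $\bar\gamma$ have the same mass. It remains to prove that $\bar\alpha\reach T\bar\gamma$ for each $T>0$.

By density, we may assume that $\bar\alpha$ and $\bar\gamma$ are simple maps into $C_c^\infty(\Omega_*)$; the mass $m$ is kept unchanged by adding multiples of $e$. Put $\varphi=\bar\alpha+(t/T)(\bar\gamma-\bar\alpha)$. Then $\varphi-me$ solves \eqref{abs} with $A=B_*$, $q=me$ and
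\[
g=\NN\varphi'-\Delta\varphi+F'(\varphi)\in C(K;L^2(Q)).
\]
Only the restriction of $g$ to $\Omega_*$ enters \eqref{abs}. By Proposition \ref{all}, this restriction is a limit in $C(K;L^2(\Omega_*\times(0,T)))$ of sums $\sum_iU_i\phi_i$ as in Lemma \ref{split}. For such a sum and $\eta\in V_{B_*}$ we have $\langle h,\NN\eta\rangle=(\sum_iU_i\phi_i,\eta)$. Lemma \ref{split} and Theorem \ref{wp} finish the proof.
\end{proof}

\subsection{The controllability problem with pointwise observations}

It remains to pass from the norm of $\HH$ to the uniform norm and to match the values at the observation points.

\begin{theorem}[Controllability by $d+1$ point sources]\label{main}
Let $d\in\{2,3\}$, let $F$ be a quartic polynomial with positive leading coefficient, and assume \textup{\textbf{[A1]}}. Let $T,\epsilon>0$ and $\varphi_0\in\HH$. Let $\varphi_1\in C(\overline\Omega)$ be radial about $y_0$ in $B_*$. Let $x_1,\dots,x_k\in\overline\Omega$ be distinct points, such that those lying in $\overline{B_*}$ have distinct distances from $y_0$. Then there are $U_0,\dots,U_d\in L^2(0,T)$ for which the solution of \eqref{CH1}--\eqref{CH3} satisfies $\varphi(T)\in H^2(\Omega)$,
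\[
\|\varphi(T)-\varphi_1\|_{C(\overline\Omega)}<\epsilon,\qquad\text{and}\qquad\varphi(x_i,T)=\varphi_1(x_i)\quad\text{for }1\le i\le k .
\]
\end{theorem}

\begin{proof}
Write $\Sigma_t=\Phi_\emptyset(t;\cdot\,,0)$. By the $L^2(H^1)$ bound and (F3), used on successive subintervals, $\Sigma_t$ maps bounded sets of $\HH$ into bounded sets of $H^2_N$ for $t>0$. On bounded sets of $H^2$, convergence in $\HH$ implies uniform convergence. Hence $\Sigma_t:\HH\to C(\overline\Omega)$ is continuous for $t>0$. For the same reason, $\Sigma_tf\to f$ in $C(\overline\Omega)$ as $t\to0$, uniformly for $f$ in compact subsets of $H^2_N$.

Let $\mathcal C$ be the space of functions in $C(\overline\Omega)$ that are radial in $B_*$. Its subspace $\mathcal C\cap H^2_N$ is dense. Indeed, one can make a given function constant near $\partial B_*$ and constant along the normals near $\partial\Omega$, and then smooth it, all with a small uniform error. By the hypothesis on the $x_i$, evaluation at these points maps $\mathcal C$, and therefore $\mathcal C\cap H^2_N$, onto $\R^k$. Choose $e_i\in\mathcal C\cap H^2_N$ with $e_i(x_j)=\delta_{ij}$. Choose $\delta>0$ and $\psi\in\mathcal C\cap H^2_N$ with
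\[
\delta\Big(1+\sum_i\|e_i\|_{C(\overline\Omega)}\Big)<\epsilon,\qquad\|\psi-\varphi_1\|_{C(\overline\Omega)}<\delta/2 .
\]
Take $K=[-\delta,\delta]^k$ and $\gamma(p)=\psi+\sum_ip_ie_i$. Fix $t_1\in(0,T)$ such that $\|\Sigma_{t_1}\gamma-\gamma\|_{C(\overline\Omega)}<\delta/4$ on $K$.

Apply Proposition \ref{weakmain} to the constant family $\alpha=\Sigma_{T-t_1}\varphi_0$. It gives controls, continuous in $p$ and of arbitrarily small duration $T'$, that take $\alpha$ arbitrarily close to $\gamma(p)$ in $\HH$. Use them on $[T-t_1-T',T-t_1]$, and use no control at other times. The state at time $T-t_1-T'$ has the same mass as $\alpha$ and tends to $\alpha$ as $T'\to0$. By \eqref{lip}, the state at time $T-t_1$ can thus be made as close to $\gamma(p)$ in $\HH$ as we wish, uniformly in $p$. We obtain solutions $\varphi_p$ such that $p\mapsto\varphi_p(T)\in C(\overline\Omega)$ is continuous and
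\[
\|\varphi_p(T)-\gamma(p)\|_{C(\overline\Omega)}<\delta/2\qquad\text{for all }p\in K .
\]
Each $\varphi_p(T)$ is then within $\epsilon$ of $\varphi_1$. The continuous map with components
\[
p_i+\varphi_1(x_i)-\varphi_p(x_i,T)=(\varphi_1-\psi)(x_i)+\big(\gamma(p)-\varphi_p(T)\big)(x_i)
\]
sends $K$ into itself. At a fixed point, given by Brouwer's theorem, $\varphi_p(x_i,T)=\varphi_1(x_i)$ for all $i$.
\end{proof}

\begin{remark}[The number of sources]\label{sharp}
Suppose that $\Omega$ is symmetric about a hyperplane that contains all the sources, and that $\varphi_0=0$. By uniqueness, every controlled solution is even. Its values at two mirror points therefore cannot approach two different targets. So affine independence cannot be dropped from \textbf{[A1]}, and $d$ sources do not suffice in general. The same obstruction is present for the system linearised about a constant. In particular, the last theorem of \cite{DG} needs a hypothesis on the positions of the points.
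\end{remark}

\begin{remark}[Distributed controls]
Let $O\subset\Omega$ be nonempty and open, let $\varphi_1\in C(\overline\Omega)$, and let $x_1,\dots,x_k$ be any distinct points. Choose sources and a ball as in \textbf{[A1]}, with $\overline{B_*}\subset O\setminus\{x_1,\dots,x_k\}$. If $B_*$ is small, a uniformly small change of $\varphi_1$ away from the $x_i$ makes it constant on $B_*$. In the proof above, before applying Brouwer's theorem, we may replace the Dirac masses by narrow smooth bumps of integral one. This changes $g$ in \eqref{abs} by little in $L^2(Q)$, uniformly in $p$. Hence the conclusion of Theorem \ref{main} holds for every continuous target if controls in $L^2(O\times(0,T))$ are allowed. This covers the first problem of \cite{DG} for the double-well potential.
\end{remark}

\end{document}
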